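# A polynomial-time approximation scheme for min–max regret shortest path with interval data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the min–max regret shortest path problem when each arc length lies in a given non-negative interval. The problem is strongly NP-hard, and the best ratio known for general graphs has been 2, obtained from the midpoint scenario. We establish a deterministic polynomial-time approximation scheme for arbitrary directed or undirected graphs. The scheme is a dynamic program over the distance labels of the worst-case scenario. Its states describe the unknown path at all scales with only a logarithmic number of bits. We also prove that, for directed graphs, the exponent of the running time must depend on the accuracy unless FPT = W[1].

*Keywords:* Min–max regret; Interval data; Approximation; ptas; Shortest path

## 1. Introduction

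The arc lengths of a network are seldom known exactly when a route is chosen. Each plausible vector of lengths is called a *scenario*. The *regret* of a path in a scenario is the amount by which it exceeds a shortest path, and the min–max regret criterion asks for a path whose largest regret is minimum [15]. Two models are classical. In the *discrete scenario case* the scenarios are listed in the input. In the *interval data case*, which is our subject, each length varies in its own interval independently of the others.

For the discrete scenario case, Aissi, Bazgan and Vanderpooten [1] gave a fully polynomial-time approximation scheme (fptas) when the number of scenarios is constant. They also showed that no ratio $2-\varepsilon$ is achievable when this number is part of the input, unless P = NP. Stronger lower bounds [14,5] and a polylogarithmic ratio in quasi-polynomial time [16] followed.

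Much less is known for interval data. The problem is strongly NP-hard [4], and remains NP-hard on planar acyclic graphs [18]. Kasperski and Zieliński showed that a shortest path for the midpoints of the intervals is a 2-approximation [12], and gave an fptas for series–parallel graphs [13]. Improving the factor 2 for general graphs is a long-standing question, see the survey [2]. To our knowledge, only instance-dependent improvements have been obtained [6]. A recent preprint [19] proves constant-factor non-approximability for min–max regret linear programming with interval costs.

In this paper we show that min–max regret shortest path with non-negative interval data has a polynomial-time approximation scheme (ptas). On a graph with $m$ arcs, it returns a $(1+\varepsilon)$-approximation in time $(m/\varepsilon)^{O(1/\varepsilon^4)}$ times a polynomial in the input size. Thus the exponentially many extreme scenarios of a box are easier to handle than an arbitrary explicit list. The scheme is of theoretical interest only, but some dependence of the exponent on $\varepsilon$ is unavoidable for directed graphs unless FPT = W[1]. Table 1 places these results among the earlier ones.

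**Table 1.** Min–max regret shortest path

| Scenario set | Algorithm | Hardness |
|---|---|---|
| Constant number | fptas [1] | Weakly NP-hard [15] |
| Non-constant number | Polylogarithmic ratio, quasi-polynomial time [16] | Not $(2-\varepsilon)$ approx. unless P = NP [1]; see also [14,5] |
| Intervals, earlier work | Ratio 2 [12] | Strongly NP-hard [4] |
| Intervals, this paper | **ptas** (Theorem 2) | **No eptas** unless FPT = W[1] (Theorem 3) |

The worst scenario for a path raises exactly the arcs of that path. We therefore seek a short path whose raised arcs make all other paths long. The difficulty is that a competitor may jump between distant parts of our path, which defeats a direct dynamic program. We use two observations. First, a long jump needs to be checked only against a coarse description of the path, and the resulting errors do not accumulate over the scales. Second, the lengths of the descriptions at the different scales telescope, so that $O(\log m)$ bits suffice for all scales together when $\varepsilon$ is fixed.

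Several tools are borrowed. Reduced costs combined with dynamic programming appear in the fptas of [1]. Dyadic decompositions are standard in geometric approximation schemes [3], and Lemma 2 is a covering argument of Whitney type. Representing a set by its first element in a random order comes from [7], and the telescoping of logarithmic volume ratios is familiar from [10].

Section 2 contains preliminaries. Section 3 gives an additive scheme for an auxiliary problem, from which Section 4 derives the ptas. Section 5 proves the lower bound.

## 2. Preliminaries

### 2.1. Min–max regret with interval data

**Interval Min–Max Regret Shortest Path**

*Input:* A directed graph $G=(V,A)$ on $n$ vertices, distinct vertices $s,t$, and integers $0\le l_e\le u_e$ for each $e\in A$.

*Output:* An $s$–$t$ path $P$ minimizing $\max_{l\le c\le u}\{c(P)-\min_Q c(Q)\}$, where $Q$ ranges over the $s$–$t$ paths.

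We assume that all vertices are reachable from $s$. We write opt for the optimum value and put $w_e=u_e-l_e$. Paths are simple, whereas walks may repeat vertices and arcs. The length of a walk counts arcs with multiplicity. In set notation, a walk stands for its set of arcs.

For $T\subseteq A$, let $c^T$ be the scenario equal to $u$ on $T$ and to $l$ elsewhere. Let $\mathrm{dist}_T$ denote distance under $c^T$, and let $f(T)=\mathrm{dist}_T(s,t)$. Clearly
$$f(T')\ge f(T)-w(T\setminus T'). \tag{1}$$
For an $s$–$t$ walk $W$, define
$$R(W)=u(W)-f(W).$$
For paths $P$ and $Q$, the difference $c(P)-c(Q)$ is largest at $c=c^P$, where it equals $u(P\setminus Q)-l(Q\setminus P)$. Hence $R(P)$ is the maximum regret of $P$, as is well known [11].

**Lemma 1.** *From any $s$–$t$ walk $W$ one can obtain in polynomial time an $s$–$t$ path $P$ with $R(P)\le R(W)$.*

**Proof.** Deleting a cycle $C$ from $W$ decreases $u(W)$ by $u(C)$. By (1), it decreases $f(W)$ by at most $w(C)\le u(C)$. □

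A function $\pi$ on the vertices is a *feasible potential* for $c$ if $\pi(y)-\pi(x)\le c_e$ for every arc $e=(x,y)$. The $c$-distance from any $x$ to any $y$ is then at least $\pi(y)-\pi(x)$. Distances from $s$ form a feasible potential.

### 2.2. Approximation

A *ptas* returns, for every fixed $\varepsilon>0$, a solution of value at most $(1+\varepsilon)\,\mathrm{opt}$ in polynomial time. It is an *efficient* ptas (*eptas*) if its running time is a computable function of $\varepsilon$ times a polynomial whose degree does not depend on $\varepsilon$.

We use the following result of [12]: if $P_0$ is a shortest $s$–$t$ path for the lengths $l+u$, then
$$R(P_0)\le 2\,\mathrm{opt}. \tag{2}$$
Logarithms are to base 2.

## 3. An additive scheme for layered networks

Throughout this section, $H$ is a directed graph with vertices $s,t$ and bounds $l_e\le u_e$ in $\{0,1\}$. The notation $c^T$, $\mathrm{dist}_T$, $f$ refers to $H$.

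A *layered network over $H$* is a directed graph $Z$ without parallel arcs. We call its vertices *nodes* and its arcs *steps*, and write $|Z|$ for the number of nodes. It has the following properties.

- The nodes are divided into layers $0,\dots,N$, where $N=2^D$, and each step goes from one layer to the next.
- Layers $0$ and $N$ consist of single nodes, the source and the sink. Every node lies on a source–sink path. Such a path is called a *trajectory*.
- Each node $z$ has a vertex $v(z)$ of $H$ and an integer *height* $\theta(z)$. The source has vertex $s$ and height $0$. The sink has vertex $t$ and height $\Lambda\ge0$.
- Each step $(z,z')$ is associated with an arc of $H$ from $v(z)$ to $v(z')$, and satisfies $|\theta(z')-\theta(z)|\le1$.

In particular $\Lambda\le N$. A trajectory $y_0,\dots,y_N$ defines an $s$–$t$ walk $W$ in $H$. It is *exact* if some integer potential $\pi$, feasible for $c^W$, satisfies $\pi(v(y_\tau))=\theta(y_\tau)$ for all $\tau$. In that case $f(W)\ge\Lambda$.

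**Theorem 1.** *Let $0<\eta\le1$. There is a deterministic algorithm, running in time $|Z|^{O(1/\eta^2)}$ times a polynomial in the size of $H$, with the following guarantee. If $Z$ has an exact trajectory, it returns a trajectory whose walk $W$ satisfies $f(W)\ge\Lambda-\eta N$.*

The rest of this section proves Theorem 1. If $N<40/\eta$, we can try all trajectories. We therefore assume $N\ge40/\eta$, and we set $\Gamma=\lceil320/\eta\rceil$.

### 3.1. Certificates

Write $z\preceq z'$ if $z'$ is reachable from $z$ in $Z$, allowing $z=z'$. Let $\langle\alpha,\beta\rangle=\{z:\alpha\preceq z\preceq\beta\}$.

Put $N_d=N/2^d$. A *block of depth $d$*, for $0\le d\le D$, is an interval $I=[a,a+N_d]\subseteq[0,N]$ with $a$ a multiple of $N_d$. Its length is $|I|=N_d$. The blocks form a binary tree with root $[0,N]$, in which the children of a block are its two halves. Two blocks are *adjacent* if they intersect in exactly one point.

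A *certificate* consists of a subtree $\mathcal T$ containing the root, in which each block has two children or none, together with the following data for each $I\in\mathcal T$:

- a *level* $\sigma_I$, which is an integer multiple of $|I|$;
- nodes $\alpha_I\preceq\beta_I$, which define the *frame* $\Phi_I=\langle\alpha_I,\beta_I\rangle$;
- a *piece* $\gamma_I$ contained in $\Phi_I$, which is a node if $|I|>1$ and a step if $|I|=1$.

Informally, $\Phi_I$ is a region containing the trajectory during $I$, and $\sigma_I$ is its approximate height. The data must satisfy five conditions.

**(C1)** The root has level $0$. If $I'$ is the parent of $I$, then $|\sigma_I-\sigma_{I'}|\le|I'|$ and $\Phi_I\subseteq\Phi_{I'}$.

**(C2)** Every $z\in\Phi_I$ satisfies $|\theta(z)-\sigma_I|\le8|I|$.

Block $I$ is *active* at an integer height $h$ if $|\sigma_I-h|\le3\Gamma|I|$. By (C1), the parent of an active block is active. The *record* of $I$ consists of $\alpha_I,\beta_I,\gamma_I$ and either the levels of its two children or the fact that it is a leaf. The *section* at $h$ consists of the blocks of $\mathcal T$ active at $h$, with their records. Height $h$ is *clean* if every leaf in this section has depth $D$.

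**(C3)** If $I$ is a leaf and $J$ is an adjacent block of the same length, then the section at $\sigma_I$ contains $J$ or a leaf containing $J$.

**(C4)** If adjacent leaves $I,J$ belong to a common section and $I$ is to the left of $J$, then the last node of $\gamma_I$ is $\preceq$ the first node of $\gamma_J$.

Let $Z_d$ consist of the source, the sink, and all nodes in frames of blocks of $\mathcal T$ of depth $d$. By (C1), $Z_0\supseteq Z_1\supseteq\dots\supseteq Z_D$. For integers $h_1<h_2$, define a set $T_d(h_1,h_2)$ of arcs of $H$ as follows.

- If $d<D$, it contains all arcs leaving a vertex $v(y)$ with $y\in Z_{d+1}$ and $h_1<\theta(y)<h_2$.
- If $d=D$, it contains the arcs associated with the pieces $(y,y')$ of depth $D$ such that $h_1<\theta(y)<h_2$.

**(C5)** For every clean height $h$, every $d\in\{0,\dots,D\}$, and all $z,z'\in Z_d$ with $\theta(z)\le h<\theta(z')\le\theta(z)+\Gamma N_d$, the set $T=T_d(\theta(z),\theta(z'))$ satisfies
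$$\mathrm{dist}_T(v(z),v(z'))\ge\theta(z')-\theta(z)-20N_d .$$

Condition (C5) at height $h$ can be checked from the section at $h$ alone. Indeed, it involves only nodes whose heights are within $\Gamma N_d$ of $h$. By (C2), a block $J$ of depth $d$ or $d+1$ whose frame contains such a node satisfies
$$|\sigma_J-h|\le\Gamma N_d+8|J|\le(2\Gamma+8)|J|\le3\Gamma|J|. \tag{3}$$

The *loss* of a certificate is the number of heights in $\{0,\dots,\Lambda-1\}$ that are not clean.

### 3.2. From a certificate to a trajectory

In this section we show that the errors allowed in (C5) do not add up over the depths.

**Lemma 2.** *From a certificate with loss $\lambda$ one can construct in polynomial time a trajectory whose walk $W$ satisfies $f(W)\ge\Lambda-\lambda-\eta N/2$.*

**Proof.** Consider two adjacent leaves. Applying (C3) to the shorter one, or to either if their lengths are equal, shows that they belong to a common section. By (C4), the pieces of all leaves can therefore be joined, from left to right, into a trajectory. Let $W$ be its walk. It contains every set $T_D(h_1,h_2)$.

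We may assume $\Lambda>0$. Let $Q=(q_0,\dots,q_r)$ be any $s$–$t$ path in $H$. An *anchor* is a pair $(p,z)$ with $v(z)=q_p$. Order the anchors by setting $(p,z)<(p',z')$ if $p\le p'$ and $\theta(z)<\theta(z')$. For anchors $a=(p,z)<a'=(p',z')$, call $\theta(z')-\theta(z)$ their *span*, and define
$$\Delta(a,a')=\bigl|\{h\text{ clean}:\theta(z)\le h<\theta(z')\}\bigr|-c^W(Q[p,p']),$$
where $Q[p,p']$ is the subpath from $q_p$ to $q_{p'}$. Both the span and $\Delta$ are additive along chains of anchors.

Let $C_{D+1}$ be the chain consisting of $a_s=(0,\text{source})$ and $a_t=(r,\text{sink})$. We must prove $\Delta(a_s,a_t)\le\eta N/2$. For $d=D,\dots,0$, extend $C_{d+1}$ to an inclusion-maximal chain $C_d$ from $a_s$ to $a_t$ whose anchors have their nodes in $Z_d$.

*Claim 1. Let $0\le d\le D$. If $a<a'$ belong to $C_d$, have span at most $\Gamma N_d$, and have no element of $C_{d+1}$ strictly between them, then $\Delta(a,a')\le20N_d$.*

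Write $a=(p,z)$ and $a'=(p',z')$. If $[\theta(z),\theta(z'))$ contains no clean height, then $\Delta(a,a')\le0$. Otherwise (C5) applies with $T=T_d(\theta(z),\theta(z'))$, and it suffices to show $c^W(Q[p,p'])\ge c^T(Q[p,p'])$.

For $d=D$, this follows from $T\subseteq W$. For $d<D$, the path $Q[p,p']$ contains no arc of $T$. Indeed, the tail of such an arc would give an anchor strictly between $a$ and $a'$ with node in $Z_{d+1}$. This anchor could be added to $C_{d+1}$, contrary to maximality. So $c^T$ equals $l$ on $Q[p,p']$, which proves the claim.

Call a pair of consecutive elements of $C_d$ a *gap* of $C_d$. The gap is *long* if its span exceeds $\Gamma N_d$, where $N_{D+1}=1/2$.

*Claim 2. For $0\le d\le D+1$, every long gap of $C_d$ with span $g$ satisfies*
$$\Delta\le\frac{160}{\Gamma}\,g-80N_d .$$

We use induction on $d$. Since $\Lambda\le N$, the chain $C_0$ has no long gap. Suppose that the claim holds for $d$, and consider a long gap of $C_{d+1}$. Its span $g$ exceeds $\Gamma N_d/2$.

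The chain $C_d$ divides this gap into gaps of $C_d$. Suppose that $k$ of them are long. The others form at most $k+1$ runs of consecutive gaps, of total span $x$ say. Divide each run greedily into groups of span at most $\Gamma N_d$. Two consecutive groups of a run have total span greater than $\Gamma N_d$, so there are at most $2x/(\Gamma N_d)+k+1$ groups in all. Applying Claim 1 to the groups and the induction hypothesis to the long gaps gives
$$\Delta\le\frac{40}{\Gamma}x+20(k+1)N_d+\frac{160}{\Gamma}(g-x)-80kN_d .$$
If $k\ge1$, this is at most $160g/\Gamma-40N_d$. If $k=0$, then $x=g$, and $120g/\Gamma>60N_d$ gives the same bound. Since $40N_d=80N_{d+1}$, the claim follows.

If $\Lambda>\Gamma/2$, Claim 2 for $d=D+1$ gives $\Delta(a_s,a_t)\le160N/\Gamma\le\eta N/2$. Otherwise Claim 1 for $d=D$ gives $\Delta(a_s,a_t)\le20\le\eta N/2$. □

### 3.3. Certificates with short sections

A section may contain blocks of all depths. Naming their nodes directly could take $\Omega(D\log|Z|)$ bits, which is too many. We name each node relative to the frame of the parent block instead.

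Fix a linear order on the nodes, unrelated to $\preceq$. The *rank* of a node in a set containing it is its position in that set, starting from 1. The *weight* $\omega(I)$ of a block is 1 plus the sum of the logarithms of the ranks of $\alpha_I$, $\beta_I$ and the nodes of $\gamma_I$. These ranks are taken in the frame of the parent of $I$, or in the set of all nodes if $I$ is the root. The weight of a section is the total weight of its blocks.

**Lemma 3.** *One can construct in polynomial time a list $\mathcal O$ of $O(|Z|^2)$ linear orders with the following property. For all sets of nodes $\emptyset\ne X\subseteq Y$ and a uniformly random order from $\mathcal O$, the rank $r$ in $Y$ of the first element of $X$ satisfies*
$$\mathbb E\log r\le\log(|Y|/|X|)+O(1).$$

**Proof.** Identify the nodes with distinct residues modulo a prime $p$, where $|Z|\le p\le2|Z|$. For each pair $(a,b)$ of residues, order the nodes by the value $(az+b)\bmod p$, breaking ties in a fixed way. For random $(a,b)$, these values are uniform and pairwise independent.

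We show that, for every integer $j\ge1$,
$$\Pr\bigl[r>2^{2j+1}|Y|/|X|\bigr]\le2^{1-j},$$
which implies the lemma. If $2^j\ge|X|$, the event is empty. Otherwise call a node *early* if its value is less than $\lceil2^jp/|X|\rceil$. A node is early with a probability $q$ between $2^j/|X|$ and $2^{j+1}/|X|$.

By Chebyshev's inequality, $X$ has no early node with probability at most $1/(q|X|)\le2^{-j}$. By Markov's inequality, $Y$ has more than $2^jq|Y|$ early nodes with probability at most $2^{-j}$. If neither event occurs, then $r\le2^jq|Y|\le2^{2j+1}|Y|/|X|$. □

**Lemma 4.** *There is an absolute constant $C$ such that the following holds with $B=62C\,\Gamma\eta^{-1}\log|Z|$. If $Z$ has an exact trajectory, then for some order in $\mathcal O$ there is a certificate with loss at most $\eta N/2$ whose sections all have weight at most $B$.*

**Proof.** Let $y_0,\dots,y_N$ be an exact trajectory, with walk $W^*$ and potential $\pi$. Put $y_\tau=y_0$ for $\tau<0$ and $y_\tau=y_N$ for $\tau>N$. For an interval $J=[a,b]$ with integer endpoints, let $Y(J)=\langle y_a,y_b\rangle$ and $\varphi(J)=\log|Y(J)|$. The function $\varphi$ is monotone under inclusion and takes values in $[0,\log|Z|]$.

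*Step 1: data for all blocks.* Given an order and a block $I=[a,a+\ell]$, let
$$I^-=[a-2\ell,a-\ell],\qquad I^+=[a+2\ell,a+3\ell].$$
Let $\alpha_I$ and $\beta_I$ be the first elements of $Y(I^-)$ and $Y(I^+)$ in the order. Let $\gamma_I$ be the first element of $Y(I)$ if $\ell>1$, and the step $(y_a,y_{a+1})$ if $\ell=1$. Let $\sigma_I=\ell\lfloor\theta(y_a)/\ell\rfloor$. Then
$$Y([a-\ell,a+2\ell])\subseteq\Phi_I\subseteq Y([a-2\ell,a+3\ell]). \tag{4}$$
In particular, $\gamma_I$ is contained in $\Phi_I$.

The right-hand set in (4) for $I$ is contained in the left-hand set for its parent $I'$. Moreover, $\sigma_I-\sigma_{I'}$ is a multiple of $\ell$ lying strictly between $-2\ell$ and $3\ell$. This gives (C1).

Every $z\in\Phi_I$ is reached from $y_{a-2\ell}$ in at most $5\ell$ steps. Hence $|\theta(z)-\sigma_I|\le5\ell+2\ell+\ell$, which is (C2).

Along any step, $\pi(v(\cdot))$ increases by at most 1 and $\theta$ decreases by at most 1. The difference $\pi(v(\cdot))-\theta$ vanishes on the exact trajectory. Following a path from $y_{a-2\ell}$ through $z$ to $y_{a+3\ell}$, we obtain
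$$|\pi(v(z))-\theta(z)|\le10|I|\qquad\text{for all }z\in\Phi_I. \tag{5}$$

*Step 2: total weight.* We show that, for some order in $\mathcal O$ and an absolute constant $C$,
$$\sum_I|I|\,\omega(I)\le CN\log|Z|, \tag{6}$$
where the sum is over all blocks.

Let $J^\#$ be the interval obtained by extending $J$ by $7|J|$ on each side. By (4), the set in which the ranks for $I$ are taken is contained in $Y(J^\#)$ for each $J\in\{I^-,I,I^+\}$. The sets $Y(J)$ and $Y(J^\#)$ do not depend on the order. Thus Lemma 3 gives, for a random order,
$$\mathbb E\,\omega(I)\le O(1)+2\sum_{J\in\{I^-,I,I^+\}}\bigl(\varphi(J^\#)-\varphi(J)\bigr). \tag{7}$$
When $|I|=1$, we use here that $\varphi(I)=1$ and that both nodes of $\gamma_I$ have rank at most $|Y(I^\#)|$.

Fix a real $x\ge0$, and consider the blocks $J$ with $\varphi(J)\le x<\varphi(J^\#)$. Such a block lies in a maximal block $M$ with $\varphi(M)\le x$. By monotonicity, $J^\#\not\subseteq M$. So $J$ is among the first seven or the last seven blocks of its length in $M$. The total length of these blocks is at most $14(|M|+|M|/2+\cdots)\le28|M|$. The maximal blocks $M$ have disjoint interiors. Integrating over $x\in[0,\log|Z|]$ therefore gives
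$$\sum_{J\text{ block}}|J|\bigl(\varphi(J^\#)-\varphi(J)\bigr)\le28N\log|Z|.$$

Now multiply (7) by $|I|$ and sum over $I$. Each block $J$ occurs at most three times. Intervals $J$ that are not blocks occur at most four times per depth, so their total length is at most $8N$. The constant terms contribute $O(N(D+1))=O(N\log|Z|)$. Hence (6) holds in expectation, and we fix an order for which it holds.

*Step 3: pruning.* Call a block $I$ of depth $d<D$ *stopped* if it is active at some height $h$ at which the active blocks of depth at most $d+1$ have total weight greater than $B$. This definition refers to the full tree. Let $\mathcal T$ be obtained by deleting all proper descendants of stopped blocks.

Every section of $\mathcal T$ has weight at most $B$. If it contains only the root, this follows from (6). Otherwise, the parent of one of its deepest blocks is active and is not stopped, which gives the bound.

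Suppose that $h'$ is not clean. Then a stopped block $I$, of depth $d$ say, is active at $h'$. Let $h$ be a height showing that $I$ is stopped, so that $|h-h'|\le6\Gamma|I|$. Every block $J$ of depth at most $d+1$ that is active at $h$ then satisfies $|\sigma_J-h'|\le15\Gamma|J|$. Hence
$$\Omega(h'):=\sum_{J:\ |\sigma_J-h'|\le15\Gamma|J|}\omega(J)>B,$$
the sum being over the full tree. By (6), $\sum_{h'}\Omega(h')\le31\Gamma CN\log|Z|$. So at most $\eta N/2$ heights are not clean.

*Step 4: conditions (C3)–(C5).* Adjacent blocks $I,J$ of equal length satisfy $|\sigma_I-\sigma_J|\le2|I|$. So $J$ and all its ancestors in the full tree are active at $\sigma_I$, which gives (C3). If adjacent leaves meet at $\tau$, then the left piece ends at a node $\preceq y_\tau$ and the right piece starts at a node $\succeq y_\tau$. This gives (C4).

Let $h,d,z,z',T$ be as in (C5). Every block of the full tree that is active at $h$ belongs to $\mathcal T$. Otherwise one of its proper ancestors would be an active leaf, and $h$ would not be clean. Define
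$$\bar\pi(x)=\min\{\max\{\pi(x),\theta(z)+1\},\ \theta(z')\}.$$
We claim that $\bar\pi$ is feasible for $c^T$.

Let $e=(x,x')$ satisfy $\bar\pi(x')-\bar\pi(x)>l_e$. Since $\pi$ is integer and feasible for $c^{W^*}$, we must have $e\in W^*$, $u_e=1$, $\pi(x')=\pi(x)+1$ and $\theta(z)<\pi(x)<\theta(z')$. Thus $e$ is associated with a step $(y_\tau,y_{\tau+1})$ such that $\theta(z)<\theta(y_\tau)<\theta(z')$.

Let $J$ be the block of depth $\min\{d+1,D\}$ containing $[\tau,\tau+1]$. By (4), $y_\tau\in\Phi_J$. By (3), $J$ is active at $h$, so $J\in\mathcal T$. Therefore $e\in T$ and $c^T_e=1$, which proves the claim.

By (5), which also holds trivially for the source and the sink,
$$\bar\pi(v(z))\le\theta(z)+10N_d,\qquad\bar\pi(v(z'))\ge\theta(z')-10N_d .$$
Condition (C5) follows. □

### 3.4. Dynamic programming

**Proof of Theorem 1.** Fix an order in $\mathcal O$. We compute a certificate of minimum loss among those whose sections have weight at most $B$, if there is one.

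For each integer $h\in[-3\Gamma N,3\Gamma N]$, a *state at $h$* is a family of blocks with records that has the following properties.

1. It contains the root and is closed under taking parents. It contains no child of a block recorded as a leaf.
2. It contains a child of a non-leaf member exactly when the level recorded for this child makes it active at $h$.
3. Its records satisfy (C1), (C2) and (C4). It satisfies (C3) for its leaves of level $h$. If all its leaves have depth $D$, it satisfies (C5) at $h$.
4. Its weight is at most $B$.

A state can be encoded by traversing it from the root. For each block, we write $O(1)$ bits for its leaf status and for the levels of its children relative to its own, which is possible by (C1). We also write at most four ranks, using a self-delimiting code with $O(1+\log r)$ bits for a rank $r$. These ranks identify the nodes because the frame of the parent has already been decoded.

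The encoding has $O(B)$ bits. So there are $2^{O(B)}=|Z|^{O(1/\eta^2)}$ states at each height. We list them by decoding all strings of this length and testing properties 1–4.

Call states at $h$ and $h+1$ *compatible* if their common blocks have the same records. The sections of a certificate form a sequence of compatible states, provided that their weights are at most $B$.

Conversely, consider a sequence of compatible states, one for each $h$. The root occurs in all of them with the same record. Suppose that a non-leaf block occurs exactly at its active heights, always with the same record. By property 2 and (C1), each of its children occurs exactly at its own active heights. These form a non-empty interval, so by compatibility the child also has a single record. By induction, the states are the sections of a single tree with data. Property 3 makes it a certificate.

Give a state cost 1 if $0\le h<\Lambda$ and it has a leaf of depth less than $D$, and cost 0 otherwise. A sequence of minimum total cost is found by dynamic programming over $h$, and its cost is the loss.

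We do this for every order in $\mathcal O$. If $Z$ has an exact trajectory, Lemma 4 shows that we find a certificate with loss at most $\eta N/2$. Lemma 2 then gives the required trajectory. □

## 4. Min–max regret shortest path

The error in Theorem 1 is proportional to the length of the walk, which may be much larger than its regret. We first remove this obstacle.

Fix $0<\varepsilon\le1$. Let $P_0$ be a shortest $s$–$t$ path for $l+u$, and let $\rho=R(P_0)$. By (2), $\mathrm{opt}\le\rho\le2\,\mathrm{opt}$. If $\rho=0$, then $P_0$ is optimal, so we assume $\rho>0$.

### 4.1. Forced arcs

For $e=(x,y)\in P_0$, define
$$r_e=u_e+\mathrm{dist}_{P_0}(s,x)-\mathrm{dist}_{P_0}(s,y).$$
These numbers are non-negative and sum to $\rho$. Call an arc of $P_0$ *forced* if every subpath $S$ of $P_0$ containing it satisfies $r(S)<\varepsilon w(S)$. The set $F$ of forced arcs can be computed in polynomial time. An $s$–$t$ walk is *admissible* if it contains the forced arcs as a subsequence, in the order of $P_0$.

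**Lemma 5.** *There is an admissible walk $W^*$ with at most $2n$ arcs such that*
$$R(W^*)\le\mathrm{opt}+2\varepsilon\rho\qquad\text{and}\qquad u(W^*)-f(F)\le6\rho/\varepsilon .$$

**Proof.** Let $P^*$ be an optimal path, and put $b=l+u$. Using $P_0$ as a competitor of $P^*$ gives $u(P^*\setminus P_0)-l(P_0\setminus P^*)\le\rho$. Since $2u=b+w$ and $2l=b-w$, it follows that
$$b(P^*)-b(P_0)+w(P_0\setminus P^*)\le2\rho. \tag{8}$$

Call a common arc of $P_0$ and $P^*$ *inverted* if it and some other common arc appear in opposite orders on the two paths. Let $\mu$ denote $b$-distance from $s$. The arcs $e=(x,y)$ of $P_0$ define disjoint open intervals $(\mu(x),\mu(y))$ of length $b_e\ge w_e$.

If $e=(x,y)$ is inverted, then $P^*$ has a subpath from a vertex with $\mu\ge\mu(y)$ to a vertex with $\mu\le\mu(x)$. So the total $w$-weight of the inverted arcs is at most the sum of the decreases of $\mu$ along the arcs of $P^*$. This sum is at most
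$$\sum_{e=(x,y)\in P^*}\bigl(b_e+\mu(x)-\mu(y)\bigr)=b(P^*)-b(P_0),$$
because each term is at least $\max\{0,\mu(x)-\mu(y)\}$. Let $K$ be the set of common arcs that are not inverted. By (8),
$$w(P_0\setminus K)\le2\rho. \tag{9}$$

Deleting $K$ divides $P_0$ and $P^*$ into pairs of subpaths $(S,S^*)$ with the same endpoints. Since no arc of $K$ is inverted, $S^*\cap P_0\subseteq S$. Obtain $W^*$ from $P^*$ by replacing $S^*$ with $S$ whenever $S$ contains a forced arc. This walk is admissible and has at most $2n$ arcs.

For each replaced pair, the definition of $r$ gives
$$u(S)\le r(S)+c^{P_0}(S^*)\le\varepsilon w(S)+u(S^*)-w(S^*\setminus P_0).$$
Every arc of $P^*\setminus W^*$ lies in $S^*\setminus P_0$ for some replaced pair. By (1) and (9), summing over the replaced pairs,
$$R(W^*)-R(P^*)\le\sum\bigl(u(S)-u(S^*)+w(S^*\setminus P_0)\bigr)\le\varepsilon\sum w(S)\le2\varepsilon\rho .$$

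For the second inequality, cover $P_0\setminus F$ by an inclusion-minimal family of subpaths $S$ of $P_0$ with $r(S)\ge\varepsilon w(S)$. Each arc lies in at most two of them, so $w(P_0\setminus F)\le2\rho/\varepsilon$. By (1),
$$f(F)\ge u(P_0)-\rho-2\rho/\varepsilon .$$
Also $u(W^*)=R(W^*)+f(W^*)\le3\rho+u(P_0)$. Hence $u(W^*)-f(F)\le4\rho+2\rho/\varepsilon\le6\rho/\varepsilon$. □

### 4.2. The approximation scheme

**Theorem 2.** *Interval Min–Max Regret Shortest Path, with non-negative bounds, has a deterministic ptas. On a directed graph with $m$ arcs, its running time is $(m/\varepsilon)^{O(1/\varepsilon^4)}$ times a polynomial in the input size.*

**Proof.** We transform the instance in three steps and then apply Theorem 1.

*Reduced lengths.* Let $\psi(x)=\mathrm{dist}_F(s,x)$. For $e=(x,y)$, put
$$l'_e=c^F_e+\psi(x)-\psi(y),\qquad u'_e=u_e+\psi(x)-\psi(y).$$
Then $0\le l'\le u'$. An admissible walk has the same value $R$ for the new bounds as for the old ones, since it contains $F$. By Lemma 5, $u'(W^*)\le6\rho/\varepsilon$.

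*Rounding.* Let $\kappa=\varepsilon\rho/n$ and $L=\lfloor8n/\varepsilon^2\rfloor$. Put
$$\hat l_e=\min\{\lfloor l'_e/\kappa\rfloor,\,L+1\},\qquad\hat u_e=\min\{\lfloor u'_e/\kappa\rfloor+1,\,L+1\},$$
and let $\hat f,\hat R$ refer to these bounds. Then $\hat u(W^*)\le6n/\varepsilon^2+2n$, so $\hat u(W^*)\le L$.

Let $W$ be an admissible walk with $\hat u(W)\le L$. The truncation at $L+1$ affects neither $\hat u(W)$ nor $\hat f(W)$. Apart from truncation and the scaling by $\kappa$, rounding changes each length by at most $\kappa$ and never decreases an upper bound. Paths have fewer than $n$ arcs and $W^*$ has at most $2n$. Therefore
$$R(W)\le\kappa\hat R(W)+\varepsilon\rho,\qquad\kappa\hat R(W^*)\le R(W^*)+3\varepsilon\rho. \tag{10}$$

*Subdivision.* We construct $H$ by replacing each arc $e=(x,y)$ with two parts.

- The first is a path of $\hat u_e\ge1$ arcs from $x$ to a new vertex $o_e$. Of these arcs, $\hat l_e$ have interval $[1,1]$ and the others have interval $[0,1]$.
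- The second consists of $L$ internally disjoint *exit paths* from $o_e$ to $y$, with $1,2,\dots,L$ arcs respectively. All their arcs have interval $[0,0]$.

We also add a loop at $t$ with interval $[0,0]$. Every $s$–$t$ walk of $H$ projects to an $s$–$t$ walk of $G$, with the same upper length and the same worst-case distance for the rounded bounds.

Lift $W^*$ to $H$, and let $\pi$ be the distance from $s$ when the arcs of the lift are raised. These distances do not depend on the exit paths chosen, and they lie in $[0,L]$ along the lift. For $e=(x,y)\in W^*$, the value of $\pi$ increases by 1 on each arc from $x$ to $o_e$, and $\delta_e=\pi(o_e)-\pi(y)$ lies in $[0,L]$.

Choose for $e$ the exit path with $\max\{1,\delta_e\}$ arcs. Redefine $\pi$ on its internal vertices so that it decreases by 1 per arc. The potential remains feasible, and it now changes by at most 1 on each arc of the lift.

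The numbers $\delta_e$, counted with multiplicity along $W^*$, sum to $\hat u(W^*)-\pi(t)\le L$. So the lift has at most $2L+2n\le3L$ arcs. Using the loop, we extend it to exactly $N$ arcs, where $N$ is the power of two with $3L\le N<6L$.

*The layered network.* For integers $0\le\Lambda\le U\le L$, define a network with nodes $(\tau,v,\theta,j,i)$. Here $\tau\in\{0,\dots,N\}$ is the layer, $v$ is a vertex of $H$, and $\theta\in\{0,\dots,L\}$ is the height. The entry $j\in\{0,\dots,U\}$ is the upper length used so far, and $i\in\{0,\dots,|F|\}$ counts the forced arcs visited in order.

A step follows an arc of $H$, increases $\tau$ by 1, changes $\theta$ by at most 1, and increases $j$ by the upper length of the arc. It increases $i$ by 1 if the arc is the first one of the path replacing the $(i+1)$th forced arc, and leaves $i$ unchanged otherwise. The source is $(0,s,0,0,0)$ and the sink is $(N,t,\Lambda,U,|F|)$. We delete all nodes that lie on no source–sink path. Every trajectory projects to an admissible walk $W$ with $\hat u(W)=U$.

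For each pair $(U,\Lambda)$ giving a non-empty network, run the algorithm of Theorem 1 with $\eta=\varepsilon^2/48$. Convert each walk obtained into a path by Lemma 1. Return the path with the smallest maximum regret in the original instance.

For $U=\hat u(W^*)$ and $\Lambda=\hat f(W^*)$, the lift of $W^*$ with heights $\pi$ is an exact trajectory. This run therefore yields an admissible walk $W$ with $\hat R(W)\le\hat R(W^*)+\eta N$. Since $\eta N\le n$, Lemma 5 and (10) give
$$R(W)\le R(W^*)+5\varepsilon\rho\le\mathrm{opt}+7\varepsilon\rho\le(1+14\varepsilon)\,\mathrm{opt}.$$
The number of networks and their sizes are polynomial in $m/\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/14$ completes the proof. □

**Corollary 1.** *With interval data, there is a ptas for min–max regret shortest path in undirected graphs with non-negative bounds. There is also a ptas for min–max regret shortest path and longest path in acyclic directed graphs with bounds of arbitrary sign.*

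**Proof.** Replace each undirected edge $\{x,y\}$ by an arc $(a,b)$ on two new vertices, carrying the interval of the edge, together with the arcs $(x,a),(y,a),(b,x),(b,y)$ with interval $[0,0]$. This gives bijections between the $s$–$t$ paths and between the scenarios of the two instances, and preserves lengths.

In an acyclic graph, negating the lengths turns longest paths into shortest paths. Number the vertices in topological order and add $M(j-i)$ to both bounds of each arc $(i,j)$. For large enough $M$ all bounds become non-negative, and no regret changes. □

## 5. Non-existence of an efficient scheme

In this section we show that the ptas of Theorem 2 cannot be made efficient, under standard assumptions. We use a reduction from the following problem.

**Multicolored Clique**

*Input:* A graph whose vertex set is partitioned into classes $V_1,\dots,V_k$.

*Question:* Is there a clique with one vertex in each class?

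This problem is W[1]-hard with parameter $k$. Under the Exponential Time Hypothesis (ETH), it cannot be solved on $n$-vertex graphs in time $g(k)n^{o(k)}$ for any computable $g$ [8,9]. The lanes used below follow the paired-cut gadget of Marx and Razgon [17].

**Theorem 3.** *Interval Min–Max Regret Shortest Path on directed graphs has no eptas unless* FPT = W[1]. *Under ETH, it has no approximation scheme running in time $g(\varepsilon)\,\nu^{o(1/\sqrt\varepsilon)}$, where $\nu$ is the input size and $g$ is computable.*

**Proof.** We may assume that $k\ge3$ and that every two classes are joined by an edge. Let $K=\binom k2$. Call an arc with interval $[0,10K]$ *heavy*.

For each class $V_i$, create a chain of vertices $s=x_{i,0},x_{i,1},\dots,x_{i,|V_i|}=t$. For the $p$th vertex $v$ of $V_i$ and each $j\ne i$, add a path from $x_{i,p-1}$ to $x_{i,p}$ on new internal vertices, called a *lane* of $v$. This lane contains one arc $a_{vv'}$ with interval $[0,1]$ for each neighbor $v'\in V_j$ of $v$. These arcs alternate with heavy arcs, and the lane begins and ends with a heavy arc.

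Create also vertices $s=o_0,o_1,\dots,o_K=t$. For the $r$th pair $i<j$ and each edge $vv'$ with $v\in V_i$ and $v'\in V_j$, add three arcs with interval $[1,1]$:

- one from $o_{r-1}$ to the tail of $a_{vv'}$;
- one from the head of $a_{vv'}$ to the tail of $a_{v'v}$;
- one from the head of $a_{v'v}$ to $o_r$.

The $s$–$t$ paths without heavy arcs correspond to the choices of one edge for each pair of classes. They all have upper length $5K$. Hence $f(P)\le5K$ for every path $P$, and a path containing a heavy arc has maximum regret at least $5K$.

Let $P$ have no heavy arc. Then $f(P)\ge1$ exactly when every class has a vertex all of whose $k-1$ lanes contain an arc of $P$. This happens exactly when the chosen edges form a clique. Consequently $\mathrm{opt}\le5K-1$ for positive instances, and $\mathrm{opt}=5K$ for negative instances.

A $(1+\varepsilon)$-approximation with $\varepsilon=1/(5K)$ distinguishes the two cases. Since $1/\sqrt\varepsilon=\Theta(k)$, both statements follow. □
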